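# What One Distilled Example Is Worth: Scaling and Coverage Laws for Arbitrary Optimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

A distilled dataset should survive a change of optimizer or architecture. Luo and Xu (2025) asked how its size $k$ must grow with the number $M$ of training configurations, and proposed $k\propto\log M$ for contractive training. We answer this question when training is only assumed to be continuous in the data and to fit it with bounded parameters. For linear heads on Lipschitz features of any width, with isoperimetric inputs in $\mathbb R^d$, the minimax excess risk is
$$\tilde\Theta\!\left(\frac{\min\{k,M,d\}}{kd}\right).$$
Thus one distilled example is worth about $d/M$ real ones, and the advantage ends at $M\approx d$. The upper bound comes from a fixed-point argument. It holds for arbitrary optimizers and extends to fully trained norm-bounded deep networks. The lower bound holds already for gradient descent. For linear predictors the threshold is exact: $M$ examples are lossless for any $M$ interpolating optimizers, and fewer do not suffice in general. The fixed point has an unavoidable computational cost. Even when one example suffices, finding a useful set of fewer than $d/2$ examples is PPAD-hard.

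## 1 Introduction

*Dataset distillation* (DD) replaces a training set by a few synthetic examples (Wang et al., 2018). Practical methods match gradients (Zhao et al., 2021), feature distributions (Zhao and Bilen, 2023) or trajectories (Cazenavette et al., 2022). Existence results cover particular learners, such as ridge regression, kernel ridge regression and a prescribed two-layer training procedure. Appendix A reviews this work.

Luo and Xu (2025) raised the broader question of the *utility boundary*: how many examples are needed when one dataset must serve many training configurations? They proposed an error of order $\sqrt{\mathcal H/k}$, where $\mathcal H\approx\log M$ is the entropy of the family. Two difficulties remain.

First, their upper bound is a sampling bound. It does not say what synthesis gains over selection, a question that is also debated empirically (Mittal et al., 2026).

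Second, it assumes that training on the distilled set is a contraction. An unregularized linear head trained on $k$ examples has a loss that is flat in all but $k$ directions. The optimizer's implicit bias then decides the outcome (Gunasekar et al., 2018), and no general formula for this bias is available for methods such as Adam.

We show that no formula is needed. Take a real input and add one copy of it for each configuration. Displace each copy in the direction in which that configuration's *final* error grows fastest. This prescription is circular, because the final error depends on the dataset, but Brouwer's theorem provides a solution. At that solution, fitting one displaced copy controls all $d$ partial derivatives of the error.

Our contributions are as follows.

- *Scaling law.* Any $M$ continuous configurations share a distilled set with excess risk $\tilde O(M/(kd))$, plus a term proportional to their training error (Theorems 4.1 and 4.3).
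- *Coverage law.* This rate is minimax optimal for feature models when $M\le\min\{k,d\}$. The required size is linear in $M$ until distillation is no better than sampling (Theorems 5.1 and 5.2).
- *Lossless distillation.* Linear predictors need exactly $M$ examples. On smooth finite-dimensional features, no optimizer needs more than twice as many examples as gradient descent (Theorems 6.1 and 6.2).
- *Computational boundary.* Finding such sets for a general optimizer is PPAD-hard (Theorem 6.3).

## 2 Preliminaries and Problem Setup

**Dataset distillation.** Real inputs have law $\mu$ on $\mathbb R^d$. A *teacher* $f^\star$ is the predictor to be preserved, for example a model trained on the full data. A dataset $D=(x_i,y_i)_{i\le k}$ is *teacher-labelled* if $y_i=f^\star(x_i)$ for all $i$. Our upper bounds use only such datasets. Our lower bounds allow any labels.

**Training configurations.** A configuration $a$ maps a dataset $D$ to trained parameters $\theta_a(D)$, and hence to a predictor $f_a^D$. It is *continuous* if $\theta_a$ is continuous on $(\mathbb R^d\times\mathbb R)^k$.

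Suppose the model has continuous parameter gradients and the random seed is fixed. Then finitely many steps of SGD, momentum, AdaGrad or Adam (with the usual positive constant in the denominator) give a continuous configuration. Weight decay, projection onto a convex set and differentiable augmentation preserve continuity.

The *excess risk* and the *training error* are
$$\Delta_a(D)=\mathbb E_\mu\big(f_a^D-f^\star\big)^2,\qquad S_a(D)=\sum_{i=1}^k\big(f_a^D(x_i)-y_i\big)^2 .$$
Under any 1-Lipschitz test loss, the risk gap between $f_a^D$ and the teacher is at most $\sqrt{\Delta_a}$.

**Assumption 2.1 (Feature models).** For $a=1,\dots,M$, let $\phi_a$ be a continuous map from $\mathbb R^d$ to a separable Hilbert space, and let $f_a^D=\langle\theta_a(D),\phi_a\rangle$. We assume the following.

1. At $\mu$-almost every $x$, the Jacobian $J_a(x)$ of $\phi_a$ exists, $\|J_a(x)\|_{\rm op}\le1$ and $\|\phi_a(x)\|\le1$.
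2. Every $g=\langle u,\phi_a\rangle$ satisfies $\mathbb E_\mu g^2\le d_*^{-1}\,\mathbb E_\mu\|\nabla g\|^2$.
3. There is $\theta_a^\star$ with $f^\star=\langle\theta_a^\star,\phi_a\rangle$.

Differentiability is meant in the Fréchet sense. We write $u_a=\theta_a(D)-\theta_a^\star$.

The feature maps may differ between configurations and may have infinite width. For centered features, condition 2 follows from a Poincaré inequality for $\mu$. It holds with $d_*=d$ for $\mathcal N(0,I/d)$ and with $d_*=d-1$ for the unit sphere.

**Definition 2.2 (Utility boundary).** A continuous configuration is *$(R,\eta)$-admissible* if $\|u_a\|\le R$ and $S_a\le\eta$ on every teacher-labelled dataset of size $k$. Define
$$\Delta^\star(k,M,d)=\sup_{\text{problems}}\ \lim_{\eta\downarrow0}\ \sup_{\text{configurations}}\ \inf_{|D|=k}\ \max_{a\le M}\Delta_a(D).$$
The first supremum is over $(\mu,f^\star,\phi_1,\dots,\phi_M)$ satisfying Assumption 2.1 with $d_*=d$. The second is over $(R,\eta)$-admissible configurations.

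## 3 A Fixed-Point Framework

**Anchors and probes.** Fix *anchors* $x_1,\dots,x_r$, a radius $\rho>0$ and a size $k\ge(M+1)r$. Given vectors $v_{a,i}$ in the unit ball of $\mathbb R^d$, let $D(v)$ be the teacher-labelled dataset with inputs
$$x_i\quad(i\le r),\qquad x_i+\rho v_{a,i}\quad(a\le M,\ i\le r).$$
We call the displaced points *probes*. Any remaining places are filled with copies of $x_1$. Every configuration trains on all of $D(v)$. Write $g_a^D=f_a^D-f^\star$.

**Proposition 3.1 (One probe controls a gradient).** Suppose that $f^\star$ is continuous, each $g_a^D$ is differentiable at the anchors, and each map $D\mapsto\nabla g_a^D(x_i)$ is continuous. Then there is $v$ such that $D=D(v)$ satisfies, for every $a$,
$$\sum_{i=1}^r\|\nabla g_a^D(x_i)\|^2\le\frac{4S_a(D)}{\rho^2}+2r\tau_a^2, \tag{1}$$
where
$$\tau_a=\frac1\rho\max_i\sup_{\|w\|\le1}\big|g_a^D(x_i+\rho w)-g_a^D(x_i)-\rho\langle\nabla g_a^D(x_i),w\rangle\big| .$$

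The proof is in Appendix B. It places no further restriction on the architecture or the optimizer.

**Remark 3.2.** Controlling a gradient by finite differences in directions fixed in advance takes $d$ extra points. Proposition 3.1 takes one per configuration. This is the origin of the ratio $d/M$.

## 4 Scaling Bounds for Arbitrary Optimizers

We now draw the anchors from $\mu$. Put $\Lambda=\log(2+2kMd)$ and $r=\lfloor k/(M+1)\rfloor$.

**Theorem 4.1 (Scaling law).** Suppose Assumption 2.1 holds.

(i) Let $k>M$. There is a constant $K$, independent of the training algorithms, with the following property. For any $M$ continuous configurations, some teacher-labelled dataset of size $k$ satisfies
$$\Delta_a\le\frac1{d_*}\left(\frac{24\Lambda M}{k}\,\|u_a\|^2+K S_a\right)\qquad\text{for every }a. \tag{2}$$
If the Jacobians are $\beta$-Lipschitz on $\mathbb R^d$, one can take $K=2\beta^2$. Every distilled input then lies within $2/(\beta\sqrt r)$ of an input sampled from $\mu$.

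(ii) With probability at least $1/2$, a teacher-labelled sample of $k$ independent inputs from $\mu$ satisfies
$$\Delta_a\le \frac{2(\Lambda\|u_a\|^2+S_a)}k\qquad\text{for every }a.$$

**Remark 4.2.** Inequality (2) does not assume convergence. It turns the training error actually reached into a test guarantee. For example, suppose the Jacobians are $\beta$-Lipschitz and $\|\phi_a\|\le1$ everywhere. Gradient descent started within distance $R$ of $\theta_a^\star$ has $\|u_a\|\le R$ and $S_a\le kR^2/(2T)$ after $T$ steps (Step D.2.4). So $T\ge\beta^2k^2/M$ steps give $\Delta_a\le25\Lambda R^2M/(kd_*)$.

The same rate holds when all layers are trained. Fix $B\ge1$, a depth bound $L$, and a $C^2$ activation $\sigma$ with bounded $\sigma'$ and $\sigma''$. Define
$$\mathcal N_1=\{x\mapsto\langle w,x\rangle+b:\|w\|+|b|\le B\},$$
$$\mathcal N_{l+1}=\Big\{b+\sum_jc_j\sigma(p_j):p_j\in\mathcal N_l,\ |b|+\sum_j|c_j|\le B\Big\},$$
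and let $\mathcal N=\bigcup_{l\le L}\mathcal N_l$. The widths are unrestricted.

**Theorem 4.3 (Fully trained networks).** Let $\mu$ be supported in the unit ball and satisfy $\operatorname{Var}_\mu g\le d_*^{-1}\mathbb E_\mu\|\nabla g\|^2$ for all $C^1$ functions $g$. Let $f^\star\in R\mathcal N$. Consider $M$ continuous configurations with outputs in $R\mathcal N$, each with its own depth, widths and optimizer. For $k>M$, some teacher-labelled dataset of size $k$ satisfies
$$\operatorname{Var}_\mu(f_a^D-f^\star)\le\frac C{d_*}\left(\frac{R^2M\log^3(2k)}k+S_a\right)\qquad\text{for every }a,$$
where $C$ depends only on $\sigma,B,L$.

The variance is the excess risk after recalibrating the output bias. Both theorems are proved in Appendix C.

## 5 Coverage Bounds: The Price of Each Configuration

We next show that the factor $M$ is necessary, even for the simplest optimizers.

Fix one feature map $\phi$ and a target $\theta^\star$. Let $e_1,\dots,e_N$ be orthonormal eigenvectors of $\Sigma=\mathbb E_\mu\,\phi\otimes\phi$ with eigenvalues at least $\lambda$. Draw independent uniform signs $\epsilon_{a,j}$ and set
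$$\theta_0^a=\theta^\star+\frac R{\sqrt N}\sum_{j=1}^N\epsilon_{a,j}e_j .$$
Let configuration $a$ be any method with output in $\theta_0^a+\operatorname{span}\{\phi(x_i)\}_{i\le k}$. This includes gradient descent, SGD and momentum, with any step sizes and stopping time.

**Theorem 5.1 (Coverage lower bound).**

(i) *Synthetic inputs.* Suppose all the functions $\langle e_j,\phi(x)\rangle$ are polynomials of degree at most $q\ge1$ in the same $p$ real functions of $x$. Suppose also that
$$N\ge200\,k\,(1+p/M)\log(q+2).$$
Then, with probability at least $1-e^{-MN/16}$, every dataset of size $k$ has $\frac1M\sum_a\Delta_a\ge\lambda R^2/4$.

(ii) *Selected inputs.* Let $M=1$, and fix a pool of $n$ inputs before drawing the signs. Suppose $N\ge200k\log(n+2)$. Then, with probability at least $1-e^{-N/16}$, every choice of $k$ inputs from the pool has $\Delta_1\ge\lambda R^2/4$, whatever their labels and weights.

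Different initializations are not essential. The same bounds hold, with $36$ in place of $4$, for a suitable target of norm $R$ and methods that all start at zero but use different preconditioners of condition number at most $2$ (Step D.1.4).

The upper and lower bounds together give our main result.

**Theorem 5.2 (Coverage law).** There are absolute constants $c,C>0$ such that, whenever $d\ge C\log(2k)$,
$$\frac{c}{\log^3(2k)}\cdot\frac{R^2\min\{k,M,d\}}{kd}\ \le\ \Delta^\star(k,M,d)\ \le\ C\log(2kMd)\cdot\frac{R^2\min\{k,M,d\}}{kd}.$$

**Remark 5.3 (Three regimes).** Up to logarithms, the law reads as follows.

- If $k\le\min\{M,d\}$, distillation cannot improve the bound $R^2/d$, which holds without any data.
- If $M\le\min\{k,d\}$, then $k$ distilled examples attain the rate of $kd/M$ sampled ones.
- If $d\le\min\{k,M\}$, random sampling is optimal.

In terms of $\mathcal H=\log M$, the required size grows like $e^{\mathcal H}$ throughout the regime in which distillation helps.

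The factor $d/M$ also appears in standard architectures. Let $\mu$ be uniform on the unit sphere. Let $\psi$ be a continuous feature map that satisfies the first condition of Assumption 2.1 at every point of the sphere. Suppose its kernel is invariant under orthogonal maps of $\mathbb R^d$ and equals $\sum_jh_j\langle x,x'\rangle^j$ on the sphere, with all $h_j\ge0$. Use the features $\phi=\psi-\mathbb E_\mu\psi$.

**Corollary 5.4 (Infinite-width networks).** Fix $q\ge1$ with $h_q>0$. There is $c>0$ such that the following hold for large $d$ and accuracy $\max_a\Delta_a\le cR^2d^{-q}$. All constants depend only on $q$ and $h_q$.

1. For small enough $\eta$, $O(\min\{M,d\}\,d^{q-1}\log(Md))$ distilled examples suffice for any $M$ configurations that are $(R,\eta)$-admissible.
2. $\Omega(\min\{M,d\}\,d^{q-1})$ examples are necessary for gradient descent from some $M$ initializations at distance $R$ from the target.
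3. Selection from any pool of $n$ inputs needs $\Omega(d^q/\log(n+2))$ examples for some single such initialization.

An example is the last layer of an infinitely wide ReLU network, with $\psi(x)=\max\{\langle w,x\rangle,0\}$ in $L^2$ of a standard Gaussian $w$. Here $q$ may be $1$ or any even number. Proofs for this section are in Appendix D.

**Remark 5.5 (Categories of distillation).** Theorem 5.1(ii) with $n=k$ applies to any method that synthesizes its inputs without reference to the target initialization or preconditioner. Distribution matching is such a method. In Corollary 5.4 with $M=1$, these methods need nearly $d$ times as many examples as the best distilled set.

## 6 Lossless Distillation and Its Computational Cost

First consider linear predictors $x\mapsto\langle\theta,x\rangle$, with $\Sigma=\mathbb E_\mu xx^\top$ arbitrary. The vector $\theta$ may be parametrized in any way, for instance by a deep linear, diagonal or linear convolutional network. Call a teacher-labelled dataset *white* if its inputs are $\Sigma^{1/2}v_1,\dots,\Sigma^{1/2}v_M$ with the $v_i$ orthonormal.

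**Theorem 6.1 (Exact coverage law).** Let $M\le d$. Suppose each of $\theta_1,\dots,\theta_M$ is continuous on white datasets and is unchanged when an example $(x,y)$ is replaced by $(-x,-y)$. Then some white dataset of $M$ examples satisfies
$$\Delta_a=S_a\qquad\text{for every }a.$$
In particular, if the configurations interpolate white datasets, they all reach zero excess risk on this one.

Conversely, let $\Sigma=I$. There are $M$ initializations of gradient descent for which every dataset of size $k<M$ has $\sum_a\Delta_a\ge M-k$.

The symmetry holds for every optimizer that sees an example only through its squared loss. Continuity is required only on white datasets, so the theorem also applies to limits of training that are discontinuous on degenerate data.

For nonlinear features, gradient descent determines the lossless size for all optimizers.

**Theorem 6.2 (Optimizer universality).** Let $\phi:\mathbb R^d\to\mathbb R^N$ be $C^\infty$. Suppose that the outputs of gradient descent from zero, over all datasets of size $r$, contain a set of positive Lebesgue measure. Then there is $K<\infty$ with the following property. For every target $\theta^\star$ and any $M$ continuous configurations on these features, some teacher-labelled dataset of size $(M+1)r$ satisfies
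$$\|\theta_a-\theta^\star\|^2\le KS_a\qquad\text{for every }a.$$

These are existence theorems. The next result shows that a general efficient construction is unlikely.

**Theorem 6.3 (Computational boundary).** Fix a rational $\eta\in(0,1/2)$. Consider linear predictors with $\Sigma=I$ and any target with $\|\theta^\star\|\le1$. Given an instance of 2D-SPERNER and an even $d$ in unary, one can construct in polynomial time a configuration with these properties.

1. It is continuous, has the symmetry of Theorem 6.1, and can be evaluated in time polynomial in the input length and the number of bits of precision.
2. It has $\|\theta\|\le4$, and $S\le\eta$ on every teacher-labelled dataset. Hence a single example achieves $\Delta\le\eta$.
3. Any rational dataset with fewer than $d/2$ examples and $\Delta<1$ yields a solution of the instance in polynomial time.

Since 2D-SPERNER is PPAD-complete (Chen and Deng, 2009), finding a dataset as in part 3 is PPAD-hard. By contrast, the $d$ standard basis vectors trivially achieve $\Delta\le\eta$. Proofs for this section are in Appendix E.

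## 7 Conclusion and Limitations

For feature models on isoperimetric data, the utility boundary is $\tilde\Theta(R^2\min\{k,M,d\}/(kd))$. It is the same for arbitrary continuous optimizers as for gradient descent. Synthesis saves a factor $d$ over selection, and the configurations divide this saving among themselves.

**Limitations.** The distiller must know the configurations, including their seeds. The matching lower bound is proved for feature models, and we do not claim that Theorem 4.3 is tight. For nonconvex training, our bounds do not guarantee that the training error is small. The Poincaré condition can fail, or hold only with small $d_*$, for strongly clustered data. The optimizer in Theorem 6.3 is built for the reduction, so efficient distillation for Adam in particular remains open. We report no experiments.

## Appendix

### A Related Work

**Size of distilled sets.** Wang et al. (2018) showed that linear regression needs $d$ examples if one gradient step must succeed from every initialization. For a single regularized linear learner, one example or one per class can suffice (Liu and Zhu, 2016; Izzo and Zou, 2023; Chen et al., 2024). Theorem 6.1 gives the exact count between these extremes and needs no optimality conditions for the learner.

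Maalouf et al. (2023) obtain distilled sets for kernel ridge regression whose size is nearly the effective dimension. In Corollary 5.4 that dimension is at least of order $d^q$, while we need $\tilde O(d^{q-1})$ examples for one configuration. Their bound can be smaller than ours when the spectrum decays quickly. Kinoshita et al. (2026) analyze actual distillation algorithms for two-layer networks on multi-index tasks, under a prescribed training procedure.

**Many configurations.** The question studied here is due to Luo and Xu (2025). We use none of their theorems. Their proof of a converse (Step D.4.4 of their paper) treats a high-probability upper bound as a necessary condition, so we do not take that converse as established.

Zhu et al. (2017) study teaching several learners of a specified form. Dasgupta et al. (2019) teach a black-box learner by selecting examples interactively. Discrepancy-based coresets (Phillips and Tai, 2018; Karnin and Liberty, 2019) use real examples to approximate an objective at all parameter values.

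**Ideas we build on.** Input gradients are known to be informative for transferring or reconstructing a model (Czarnecki et al., 2017; Srinivas and Fleuret, 2018; Milli et al., 2019). Moving inputs toward student–teacher disagreement is used heuristically by Micaelli and Storkey (2019). The isoperimetric scaling follows Bubeck and Sellke (2021). A dual gain of a factor $d$, from moving neurons instead of examples, appears in Baum (1988) and Ghorbani et al. (2021).

Counting sign patterns is a classical route to approximation lower bounds (Warren, 1968; Maiorov, 1999). The characteristic class in Theorem 6.1 is the one behind the center transversal theorem (Živaljević and Vrećica, 1990; Dol'nikov, 1992). Theorem 6.2 uses the tangent-space idea of Terracini's lemma, and its factor $2$ at $M=1$ parallels Blekherman and Teitler (2015).

### B Proof of Proposition 3.1

**Step B.1 Fixed point.** Let $\Pi$ be the projection onto the closed unit ball $\mathbb B$ of $\mathbb R^d$. Put $F_{a,i}(v)=\nabla g_a^{D(v)}(x_i)$. The map
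$$v\longmapsto\big(\Pi(v_{a,i}+F_{a,i}(v))\big)_{a,i}$$
is a continuous self-map of $\mathbb B^{Mr}$. By Brouwer's theorem it has a fixed point $v$.

The identity $v_{a,i}=\Pi(v_{a,i}+F_{a,i})$ says that $\langle F_{a,i},w-v_{a,i}\rangle\le0$ for all $w\in\mathbb B$. Hence
$$\langle F_{a,i},v_{a,i}\rangle=\|F_{a,i}\|.$$

**Step B.2 Finite differences.** Write $g_a=g_a^{D(v)}$. The definition of $\tau_a$ gives
$$\|\nabla g_a(x_i)\|\le\frac{|g_a(x_i+\rho v_{a,i})|+|g_a(x_i)|}{\rho}+\tau_a .$$
Therefore
$$\|\nabla g_a(x_i)\|^2\le\frac4{\rho^2}\Big(g_a(x_i+\rho v_{a,i})^2+g_a(x_i)^2\Big)+2\tau_a^2 .$$
Now sum over $i$. The values of $g_a$ on the right are the residuals at $2r$ different entries of $D(v)$, so their squares sum to at most $S_a$. This proves (1). ∎

### C Proofs for the Scaling Bounds

#### C.1 A sampling lemma

The following is a standard dimension-free matrix Chernoff argument; compare Tropp (2012) and Minsker (2017).

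**Lemma C.1.** Let $W_1,\dots,W_r$ be i.i.d. self-adjoint operators on a separable Hilbert space, with $0\preceq W_i\preceq I$ and $\operatorname{tr}W_i\le t$. Let $G=\mathbb EW_1$. With probability at least $1/2$,
$$G\preceq\frac2r\Big(\sum_iW_i+\log(2+2rt)\,I\Big).$$

*Proof.* First assume the dimension is finite, and put $A=rG/2-\sum_iW_i$. Since $e^{-s}\le1-s/2$ on $[0,1]$, we have $\log\mathbb Ee^{-W_1}\preceq-G/2$.

Lieb's theorem gives
$$\mathbb E\operatorname{tr}e^{H+Y}\le\operatorname{tr}\exp(H+\log\mathbb Ee^Y)$$
for a fixed self-adjoint $H$ and a random self-adjoint $Y$ (Tropp, 2012, Corollary 3.3). Applying this $r$ times yields $\mathbb E\operatorname{tr}e^A\le\operatorname{tr}I$. Hence
$$\mathbb E\operatorname{tr}(e^A-I-A)\le-\mathbb E\operatorname{tr}A\le rt/2 .$$

The function $e^s-1-s$ is nonnegative and at least $e^s/2-1$. So $\lambda_{\max}(A)>\log(2+2rt)$ forces $\operatorname{tr}(e^A-I-A)>rt$. By Markov's inequality this has probability at most $1/2$.

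In infinite dimension, apply this result to the compressions onto the first $n$ basis vectors. The resulting events decrease with $n$, and each has probability at least $1/2$. The claim holds on their intersection. ∎

#### C.2 Proof of Theorem 4.1

**Step C.2.1 Anchors.** Apply Lemma C.1 to $W=\bigoplus_aJ_a(x)J_a(x)^*$ with $x\sim\mu$. Each block has norm at most $1$ and rank at most $d$, so $t=Md$ is valid. We obtain anchors at which every $\phi_a$ is differentiable, such that every $g=\langle u,\phi_a\rangle$ satisfies
$$\mathbb E_\mu\|\nabla g\|^2\le\frac2r\Big(\sum_i\|\nabla g(x_i)\|^2+\Lambda\|u\|^2\Big). \tag{3}$$

**Step C.2.2 Probe radius.** By differentiability, there is $\rho>0$ such that
$$\|\phi_a(x_i+\rho w)-\phi_a(x_i)-\rho J_a(x_i)w\|\le\rho/\sqrt r$$
for all $a$, all $i$ and all $\|w\|\le1$. If the Jacobians are $\beta$-Lipschitz, the left side is at most $\beta\rho^2/2$, and we take $\rho=2/(\beta\sqrt r)$. In either case $\tau_a\le\|u_a\|/\sqrt r$.

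**Step C.2.3 Risk.** The gradient $\nabla g_a^D(x_i)=J_a(x_i)^*u_a$ is continuous in $D$, so Proposition 3.1 applies. Combining (1), (3) and the second condition of Assumption 2.1 gives
$$d_*\Delta_a\le\frac{8S_a}{r\rho^2}+\frac{(4+2\Lambda)\|u_a\|^2}r .$$
We have $\Lambda\ge1$ and $r\ge k/(4M)$. This proves (2) with $K=8/(r\rho^2)$, which equals $2\beta^2$ in the smooth case.

**Step C.2.4 Sampling.** For (ii), apply Lemma C.1 to $W=\bigoplus_a\phi_a(x)\otimes\phi_a(x)$, with $k$ samples and $t=M$. ∎

#### C.3 Proof of Theorem 4.3

In this proof $C$ denotes constants that depend only on $\sigma,B,L$.

**Step C.3.1 Gradients of networks.** Put $\mathcal G_1=\{1\}$ and $\mathcal G_{l+1}=\{\sigma'(p)h:p\in\mathcal N_l,\ h\in\mathcal G_l\}$. By the chain rule and induction, every $f\in\mathcal N_l$ has
$$\nabla f(x)=\sum_jh_j(x)\,w_j,\qquad h_j\in\mathcal G_l,\quad w_j\in\mathbb R^d,\quad\sum_j\|w_j\|\le B^l .$$
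The same induction gives $\|\nabla^2f\|_{\rm op}\le C$ on $\mathbb R^d$.

**Step C.3.2 Anchors.** On any $r$ points of the unit ball, $\mathcal N_1$ has Rademacher complexity at most $C/\sqrt r$. Such a bound is preserved, up to constants, by Lipschitz composition, sums, finite unions and absolute convex hulls (Bartlett and Mendelson, 2002). It is also preserved by products of bounded classes, because $4st=(s+t)^2-(s-t)^2$.

Let $\mathcal G$ be the absolute convex hull of $\bigcup_{l\le L}\mathcal G_l$. It follows that $\mathcal G$ is uniformly bounded by $C$ and has worst-case Rademacher complexity $\mathfrak R_r\le C/\sqrt r$.

We use Theorem 1 of Srebro et al. (2010), for the squared loss with label $0$. For a class bounded by $b$, it implies that with probability at least $1/2$ every member $h$ satisfies
$$\mathbb E_\mu h^2\le\frac2r\sum_ih(x_i)^2+O\big(\mathfrak R_r^2\log^3(2r)+b^2/r\big).$$
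Fix anchors for which this holds on $\mathcal G$. The last term is at most $C\log^3(2r)/r$.

**Step C.3.3 Summing over coordinates.** Let $g=f-f^\star$ with $f\in R\mathcal N$. Then $\nabla g=\sum_jh_jw_j$ with $\sum_j\|w_j\|\le2RB^L$. The $t$-th partial derivative of $g$ lies in $R_t\mathcal G$, where $R_t=\sum_j|w_{j,t}|$. Minkowski's inequality gives
$$\Big(\sum_{t=1}^dR_t^2\Big)^{1/2}\le\sum_j\|w_j\|\le2RB^L.$$
Apply Step C.3.2 to each partial derivative and add the results:
$$\mathbb E_\mu\|\nabla g\|^2\le\frac2r\sum_i\|\nabla g(x_i)\|^2+\frac{CR^2\log^3(2r)}r .$$

**Step C.3.4 Probes.** Apply Proposition 3.1 with $\rho=r^{-1/2}$. The Hessian bound gives $\tau_a\le CR/\sqrt r$. Thus the sum over anchors is at most $4rS_a+CR^2$. The Poincaré inequality and $r\ge k/(4M)$ finish the proof. ∎

### D Proofs for the Coverage Bounds

#### D.1 Proof of Theorem 5.1

We use Warren's theorem in the form given by Goldberg and Jerrum (1995). Consider $s$ real polynomials of degree at most $\ell$ in $\nu\le s$ variables. They realize at most $(8e\ell s/\nu)^\nu$ sign vectors in $\{-1,0,1\}^s$.

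We also use the numerical fact
$$\log(8e\ell t)\le t/16\qquad\text{whenever }t\ge200\log\max\{\ell,3\}. \tag{4}$$
Indeed, such a $t$ exceeds $219$, so $\log(8et)/t<0.04$. Also $(\log\ell)/t\le0.005$.

**Step D.1.1 Sign patterns.** The output of configuration $a$ has the form $\theta_0^a+\sum_ic_{a,i}\phi(x_i)$. Put
$$P_{a,j}=\sum_{i=1}^kc_{a,i}\langle e_j,\phi(x_i)\rangle .$$
In part (i), these are $s=MN$ polynomials of degree at most $q+1$ in $\nu=k(p+M)$ variables. The hypothesis says that $s/\nu\ge200\log(q+2)$. By (4), the polynomials realize at most $e^{s/16}$ sign vectors, over all datasets and all coefficients.

In part (ii), $s=N$ and there are at most $n^k$ choices of inputs. For each choice, the $P_{1,j}$ are linear forms in $k$ variables. The number of sign vectors is therefore at most $(8enN/k)^k$. By (4), this is again at most $e^{s/16}$.

**Step D.1.2 Random signs.** By Hoeffding's inequality, a fixed sign vector agrees with $(-\epsilon_{a,j})$ in more than $3s/4$ positions with probability at most $e^{-s/8}$. Take a union bound. With probability at least $1-e^{-s/16}$, every realizable sign vector disagrees with $(-\epsilon_{a,j})$ in at least $s/4$ positions.

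**Step D.1.3 Risk.** At a position of disagreement,
$$|\langle u_a,e_j\rangle|=\big|R\epsilon_{a,j}/\sqrt N+P_{a,j}\big|\ge R/\sqrt N.$$
Since the $e_j$ are eigenvectors of $\Sigma$,
$$\sum_a\Delta_a\ge\lambda\sum_{a,j}\langle u_a,e_j\rangle^2\ge\frac{\lambda MR^2}4 .$$
This proves both parts.

**Step D.1.4 Preconditioners.** Take $\theta^\star=RN^{-1/2}\sum_je_j$, and start every configuration at zero. Let the preconditioner of configuration $a$ multiply $e_j$ by $(3+\epsilon_{a,j})/2$ and fix the orthogonal complement of the $e_j$. Then $\langle\theta_a,e_j\rangle=\frac12(3+\epsilon_{a,j})P_{a,j}$.

This differs from $R/\sqrt N$ by at least $R/(3\sqrt N)$, unless $P_{a,j}-2R/(3\sqrt N)$ has sign $-\epsilon_{a,j}$. Applying Steps D.1.1–D.1.3 to these shifted polynomials gives the bound $\lambda R^2/36$. ∎

#### D.2 Proof of Theorem 5.2

Put $m=\min\{k,M,d\}$.

**Step D.2.1 Upper bound.** Assumption 2.1 gives $\Delta_a\le\|u_a\|^2/d\le R^2/d$ on every teacher-labelled dataset. This handles $m=k$. Theorem 4.1(ii) handles $m=d$. In the remaining case $m=M<k$, and Theorem 4.1(i) applies. The constant $K$ does not depend on the training algorithms, so the training-error terms vanish as $\eta\downarrow0$.

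**Step D.2.2 A hard problem.** Let $q$ be the least positive integer with
$$2^q\ge2400\,(k/m)\,q\log(q+2).$$
Minimality gives $2^q\le4800(k/m)\,q\log(q+2)$, and hence $q\le C\log(2k)\le d$.

Choose $\lfloor d/q\rfloor$ disjoint blocks of $q$ coordinates. Let $\mu$ be uniform on $[0,2\pi/\sqrt d]^d$. For each nonempty subset $I$ of a block, define the feature
$$\phi_I(x)=\alpha\cos\Big(\sqrt d\sum_{j\in I}x_j\Big),\qquad\alpha^2=\frac1{dq2^q}.$$
The number $N$ of features satisfies $d2^q/(4q)\le N\le d2^q/q$. Hence $\|\phi\|\le1$ everywhere. Moreover,
$$\|J(x)w\|^2\le\alpha^2d\sum_I\Big(\sum_{j\in I}w_j\Big)^2\le\alpha^2dq2^{q-1}\|w\|^2\le\|w\|^2 .$$

The features are orthogonal in $L^2(\mu)$, and so are their gradients. We have $\mathbb E\phi_I^2=\alpha^2/2$ and $\mathbb E\|\nabla\phi_I\|^2=d|I|\alpha^2/2$. So Assumption 2.1 holds with $d_*=d$ for any target, and $\Sigma=(\alpha^2/2)\,\mathrm{Id}$.

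**Step D.2.3 Lower bound.** Each feature is a polynomial of degree at most $q$ in the $2d$ functions $\cos(\sqrt dx_j)$ and $\sin(\sqrt dx_j)$. Since $m\le d$,
$$N\ge600\frac{kd}m\log(q+2)\ge200k\Big(1+\frac{2d}m\Big)\log(q+2).$$
Theorem 5.1(i) now supplies $m$ initializations. We repeat them as needed to obtain $M$ configurations. Every dataset then has
$$\max_a\Delta_a\ge\frac{\alpha^2R^2}8\ge\frac{cR^2m}{kd\log^3(2k)} .$$

**Step D.2.4 Admissibility.** Run $T$ steps of gradient descent on $S_a/2$ with step size $1/k$. This is a continuous configuration. On teacher-labelled data,
$$u_a=(\mathrm{Id}-A)^T(\theta_0^a-\theta^\star),\qquad A=\frac1k\sum_i\phi(x_i)\otimes\phi(x_i),\qquad0\preceq A\preceq \mathrm{Id}.$$
Hence $\|u_a\|\le R$ and
$$S_a\le kR^2\max_{0\le t\le1}t(1-t)^{2T}\le \frac{kR^2}{2T}.$$
For each $\eta>0$, the configurations are $(R,\eta)$-admissible once $T$ is large. The bound of Step D.2.3 holds for all $T$. ∎

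#### D.3 Proof of Corollary 5.4

**Step D.3.1 Assumptions.** By invariance, $\langle\psi(x),\mathbb E\psi\rangle=\|\mathbb E\psi\|^2$ on the sphere. Hence $\|\phi\|\le1$ there. The Poincaré inequality on the sphere gives Assumption 2.1 with $d_*=d-1$.

**Step D.3.2 Eigenvectors.** Let $\mathcal K$ be the kernel of $\psi$. Let $Y$ range over the $N=\binom dq$ multilinear monomials of degree $q$, normalized in $L^2(\mu)$. These are orthonormal spherical harmonics. The Funk–Hecke formula gives
$$\mathbb E_{x'\sim\mu}\,\mathcal K(x,x')Y(x')=\varrho(\|x\|)\,Y(x/\|x\|)$$
for a function $\varrho$ that does not depend on $Y$. The left side vanishes at $x=0$.

Put $\lambda=\varrho(1)$. Each $\langle x,x'\rangle^j$ is a positive semidefinite kernel, so keeping only the term $j=q$ gives
$$\lambda\ge\frac{h_q\,q!}{d(d+2)\cdots(d+2q-2)}.$$

The vectors $e_Y=\lambda^{-1/2}\mathbb E[Y\psi]$ are orthonormal eigenvectors of $\Sigma$ with eigenvalue $\lambda$. Since $\mathbb EY=0$,
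$$\langle e_Y,\phi(x)\rangle=\lambda^{-1/2}\varrho(\|x\|)\,Y(x/\|x\|).$$
This is a polynomial of degree $q+1$ in $d+1$ real functions of $x$, namely $\varrho(\|x\|)$ and the coordinates of $x/\|x\|$. We set these functions to zero at $x=0$.

**Step D.3.3 Conclusion.** Choose $c$ with $cd^{-q}<\lambda/4$. Theorem 5.1 gives parts 2 and 3. Part 1 follows from Theorem 4.1(i) when $M\le d$, and from Theorem 4.1(ii) otherwise. ∎

### E Proofs for Lossless Distillation and Hardness

#### E.1 Proof of Theorem 6.1

**Step E.1.1 Errors as sections.** If $M=d$, every white dataset works, so assume $M<d$. Let $F$ be the manifold of ordered $M$-tuples of mutually orthogonal lines in $\mathbb R^d$. By the sign symmetry, each $\theta_a$ is a continuous function on $F$.

Let $\pi:F\to\mathrm{Gr}_M(\mathbb R^d)$ send a tuple to its span $V$. Let $\xi$ be the bundle over the Grassmannian with fiber $V^\perp$. The projection of $\Sigma^{1/2}(\theta_a-\theta^\star)$ onto $V^\perp$ defines a section $s_a$ of $\pi^*\xi$.

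**Step E.1.2 A common zero.** The bundle $\xi^{\oplus M}$ has rank $M(d-M)$, which is the dimension of the Grassmannian. Project the first $M$ standard basis vectors onto $V^\perp$. This gives a section of $\xi^{\oplus M}$ with exactly one zero, at their span, and the zero is transverse. Hence the top Stiefel–Whitney class of $\xi^{\oplus M}$ is nonzero.

The space $F$ is the flag bundle of the tautological bundle. By the splitting principle, $\pi^*$ is injective on cohomology with coefficients in $\mathbb Z/2$. So $(\pi^*\xi)^{\oplus M}$ also has a nonzero top class, and it has no nowhere-vanishing section. Thus $s_1,\dots,s_M$ have a common zero.

**Step E.1.3 Risk.** At that zero, $\Sigma^{1/2}u_a\in V$ for every $a$. Therefore
$$S_a=\sum_{i=1}^M\langle v_i,\Sigma^{1/2}u_a\rangle^2=\|\Sigma^{1/2}u_a\|^2=\Delta_a .$$

**Step E.1.4 Converse.** Start configuration $a$ at $\theta^\star+e_a$, where $e_a$ is the $a$-th standard basis vector. Gradient descent moves only along the span $V$ of the inputs. Hence
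$$\sum_a\Delta_a\ge\sum_{a\le M}\|P_{V^\perp}e_a\|^2\ge M-k.\qquad∎$$

#### E.2 Proof of Theorem 6.2

The outputs of gradient descent lie in the image of $\Psi(x,c)=\sum_{i\le r}c_i\phi(x_i)$. This image is not a null set. By Sard's theorem, the derivative of $\Psi$ is surjective at some point $(x,c)$.

At that point, the vectors $\phi(x_i)$ and $\partial_t\phi(x_i)$ span $\mathbb R^N$. Take these $x_i$ as anchors. There is then $K_0$ such that every $g=\langle u,\phi\rangle$ satisfies
$$\|u\|^2\le K_0\sum_i\big(g(x_i)^2+\|\nabla g(x_i)\|^2\big).$$

Choose $\rho$, depending only on $\phi$ and the anchors, so small that $2rK_0\tau_a^2\le\|u_a\|^2/2$. Proposition 3.1 gives a dataset with
$$\|u_a\|^2\le K_0\big(1+4/\rho^2\big)S_a+\tfrac12\|u_a\|^2 .$$
Take $K=2K_0(1+4/\rho^2)$. ∎

#### E.3 Proof of Theorem 6.3

The configuration fits the data and then moves along a nearly flat direction of the loss. We arrange that this move has full length unless the dataset reveals a solution of the instance.

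**Step E.3.1 A planar map.** Let $\mathcal T\subset\mathbb C$ be the triangle with corners $p_1=1$, $p_2=\mathrm i$ and $p_3=-1-\mathrm i$. Its diameter is less than $3$. The origin is an interior point at distance more than $1/3$ from the boundary.

An instance of 2D-SPERNER is a circuit that colors the vertices of a regular, exponentially fine triangulation of $\mathcal T$ with colors $1,2,3$. Color $j$ never occurs on the side opposite $p_j$. A solution is a cell whose vertices have all three colors.

Let $\chi:\mathcal T\to\mathcal T$ send each vertex of color $j$ to $p_j$ and be affine on each cell. Let $\Pi$ be the nearest-point projection onto $\mathcal T$. Define
$$G(\omega)=\Pi\omega-\chi(\Pi\omega).$$
Then $|G|\le3$. The map $G$ is continuous and piecewise affine, with rational coefficients of polynomial length. We claim that
$$|G(\omega)-\omega|\ge1/3\quad\text{unless $\omega$ lies in a three-colored cell.} \tag{5}$$

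If $\omega\in\mathcal T$ lies in a cell with at most two colors, then $\omega-G(\omega)=\chi(\omega)\in\partial\mathcal T$. So (5) holds in this case.

If $\omega\notin\mathcal T$, put $\nu=\omega-\Pi\omega$. The point $\chi(\Pi\omega)$ lies in the smallest face of $\mathcal T$ that contains $\Pi\omega$. The real inner product with $\nu$ attains its maximum over $\mathcal T$ on all of that face, and this maximum is positive. Therefore
$$|G(\omega)-\omega|=|\chi(\Pi\omega)+\nu|\ge|\chi(\Pi\omega)|\ge1/3.$$

**Step E.3.2 The configuration.** Put $n=d/2$ and identify $\mathbb R^d$ with $\mathbb C^n$, so that the real inner product is $\operatorname{Re}(x^*\theta)$. Let $X$ be the real data matrix, and let $Z$ be the complex matrix with rows $x_i^*$. Then $\|X\theta\|\le\|Z\theta\|$ for all $\theta$. Set
$$\delta=\frac{10^{-n}}n,\qquad\gamma=\frac{\eta\delta}{5n},\qquad Q=\gamma^2(\gamma^2I+Z^*Z)^{-1}.$$
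The columns $b_1,\dots,b_n$ of $Q$ are nonzero, and $\|Zb_j\|\le\|ZQ\|_{\rm op}\le\gamma/2$. Starting from $z_0=0$, define
$$\omega_j=-\frac{b_j^*z_{j-1}}{\|b_j\|^2},\qquad z_j=z_{j-1}+G(\omega_j)\,b_j\qquad(j=1,\dots,n).$$
Let $\hat\theta$ be the projection of the ridge solution $(X^\top X+\gamma^2I)^{-1}X^\top y$ onto the unit ball. The configuration outputs
$$\theta=\hat\theta+\frac{3z_n}{\max\{\delta,\|z_n\|\}} .$$

This map is continuous. It depends on the data only through $Z^*Z$, $X^\top X$ and $X^\top y$, so it has the sign symmetry.

On rational data, each map $z_{j-1}\mapsto z_j$ is piecewise affine with coefficients of polynomial length. Bit lengths therefore grow additively, and all $z_j$ and $\omega_j$ can be computed exactly in polynomial time. The final normalizations need only square roots. This proves part 1.

**Step E.3.3 It fits the data.** Clearly $\|\theta\|\le4$. On teacher-labelled data, the ridge solution has norm at most $1$ and its residual has norm at most $\gamma/2$. Also $\|Zz_n\|\le3n\gamma/2$. Hence
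$$\sqrt S\le\frac\gamma2+\frac{9n\gamma}{2\delta}\le\frac{5n\gamma}\delta=\eta ,$$
and so $S\le\eta$. Theorem 6.1 with $M=1$ gives a single example with $\Delta\le\eta$. This proves part 2. By continuity, some rational example has $\Delta<1$.

**Step E.3.4 Extracting a solution.** Suppose $k<n$. Then $Z$ has a nontrivial kernel, so $Q$ has eigenvalue $1$. It follows that $\max_j\|b_j\|\ge1/n$.

Assume that no $\omega_j$ lies in a three-colored cell. By construction,
$$b_j^*z_j=\big(G(\omega_j)-\omega_j\big)\|b_j\|^2.$$
Together with (5), this gives $\|b_j\|\le3\|z_j\|$. Consequently
$$\|z_{j-1}\|\le\|z_j\|+3\|b_j\|\le10\|z_j\|.$$
Thus $\|b_j\|\le10^n\|z_n\|$ for every $j$, and so $\|z_n\|\ge\delta$. The second term of $\theta$ then has norm $3$, which gives
$$\|\theta-\theta^\star\|\ge3-1-1=1.$$

Hence $\Delta<1$ implies that one of $\omega_1,\dots,\omega_n$ lies in a three-colored cell. We can compute these points and check their cells in polynomial time. This proves part 3. ∎
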